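# 1 Domain Adaptation Bounds Relative to the Best Hypothesis Class in Hindsight

Claude

*Autonomous unpublished manuscript*

Ben-David's error bound for domain adaptation, like its later refinements, refers to a hypothesis class fixed in advance. One of its terms, $\lambda$, depends on target labels, so a learner cannot tell which class gives the best bound. We prove bounds that hold for a whole nested family of classes at once. For estimating the target error, we determine exactly which bounds are possible: adapting to the best class costs nothing, and for a single class the divergence term is halved. For prediction, adapting costs nothing on $\lambda$ and a factor of $4/3$ on the remaining terms, and no learner can pay less. We also show how to adapt when starting from any single-class bound of the form $\lambda$ plus an observable term, including the recent shift multiaccuracy bound, at a cost optimal within a factor of two.

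---

## 1.1 Introduction

A learner receives labeled data from a training task $P_{tr}$ and unlabeled data from a target task $P_{te}$. The main theorem of Ben-David [1, Theorem 1.7] states that every member $h$ of a class $H$ satisfies

$$|Er^{P_{te}}(h)-Er^{P_{tr}}(h)|\le \lambda_H+\Delta_H. \tag{1}$$

Here $\lambda_H$ is the least sum of training and target errors in $H$, and $\Delta_H$ is half the $d_{\Delta(H)}$ distance between the unlabeled distributions. In particular, a predictor attaining the least training error, $\mathrm{opt}_H$, has target error at most $\lambda_H+\mathrm{opt}_H+\Delta_H$.

Subsequent work generalized and sharpened the observable terms [2, 3, 4]. The strongest version we know of is due to Stavropoulos [5], who replaces them all by one quantity, the shift multiaccuracy error. These results take $H$ as given. Enlarging $H$ lowers $\lambda_H$ and raises $\Delta_H$, and the learner cannot measure the first effect. The usual recipe for model selection, which computes each bound and keeps the smallest, is therefore unavailable.

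We show that the learner can nevertheless compete with the best class. Let $H_1\subseteq\dots\subseteq H_K$, and abbreviate the subscript $H_k$ to $k$.

First, *every* predictor $f$, inside these classes or not, has an estimate $v(f)$ that uses no target labels and satisfies

$$|Er^{P_{te}}(f)-v(f)|\le \min_k\,(\lambda_k+\Delta_k)-\tfrac12\Delta_1 .$$

Already for $K=1$ this implies (1) and halves its divergence term. It follows from a necessary and sufficient condition for such bounds, which applies to arbitrary families of classes (Theorem 1.3).

Second, suppose the learner minimizes $\mathrm{opt}_k+\theta\Delta_k$, with $\theta$ drawn uniformly from $[1/4,1]$, and uses the best training predictor in the selected class. The resulting randomized predictor satisfies

$$Er^{P_{te}}(f)\le \min_k\Big(\lambda_k+\tfrac43(\mathrm{opt}_k+\Delta_k)\Big).$$

The constant $4/3$ is optimal among all learners. More generally, we find all attainable pairs of coefficients for $\mathrm{opt}_k$ and $\Delta_k$ (Theorems 1.7 and 1.8).

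Third, suppose each class comes with any predictor guaranteed to have error at most $\lambda_k+b_k$, where $b_k\ge0$. For any chosen $\alpha>0$, one predictor then achieves

$$\min_k\big(\lambda_k+\alpha\,\mathrm{opt}_k+(3+1/\alpha)b_k\big).$$

The coefficient of $b_k$ is optimal within a factor of two, and $\alpha=0$ is impossible (Theorem 1.9). Thus the training error term, which [5] removes for one class, cannot be removed for two.

None of these costs grows with $K$, and no relation between the two tasks is assumed.

---

## 1.2 Framework and Notation

A *task* is a distribution over $\mathcal X\times\{0,1\}$. A *class* is a nonempty set of measurable functions $\mathcal X\to\{0,1\}$. A *predictor* is a measurable function $f:\mathcal X\to[0,1]$, where $f(x)$ is the probability of answering $1$. Its error on a task $P$ is $Er^P(f)=\mathbf E_{(x,y)\sim P}|f(x)-y|$. Error is linear in $f$, so we identify a randomly chosen predictor with its mean.

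Fix $P_{tr}$ and the unlabeled target distribution $D$. A *completion* of $D$ is any task $P_{te}$ with marginal $D$. A quantity is *observable* if it depends on the tasks only through $P_{tr}$ and $D$. We write

$$e(f)=Er^{P_{tr}}(f),\qquad Er(f)=Er^{P_{te}}(f),\qquad \rho(f,g)=\mathbf E_{x\sim D}|f(x)-g(x)|.$$

For a class $H$, let

$$\lambda_H=\inf_{h\in H}\big(e(h)+Er(h)\big),\qquad \mathrm{opt}_H=\inf_{h\in H}e(h),$$

$$\Delta_H=\sup_{h,h'\in H}\Big|\rho(h,h')-\Pr_{P_{tr}}[h(x)\ne h'(x)]\Big|.$$

The last two are observable.

We use two simple facts throughout. By the triangle inequality, every completion satisfies

$$|Er(f)-\rho(f,h)|\le Er(h). \tag{2}$$

In the completion *labeled by* $h\in H$, where $y=h(x)$, we have

$$Er(f)=\rho(f,h),\qquad \lambda_H\le e(h). \tag{3}$$

A *chain* is a sequence of classes $H_1\subseteq\dots\subseteq H_K$. We work with the distributions themselves until Section 1.5.4, which treats finite samples.

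## 1.3 A Taxonomy of Guarantees

**Estimation versus prediction.** An estimation guarantee locates the target error of a given predictor, as (1) does. A prediction guarantee supplies a predictor whose target error is small. We require both kinds to hold for every completion of $D$.

**Nested versus arbitrary families.** Without some relation among the classes, their individual divergences do not suffice.

**Example 1:** *Let $P_{tr}$ be concentrated on $(x,0)$ and $D$ on another point $x'$. The classes $\{0\}$ and $\{\mathbf 1_{\{x'\}}\}$ both have $\mathrm{opt}=\Delta=0$. Whichever label $x'$ receives, one of them has $\lambda=0$. Yet every predictor has error at least $1/2$ for one of the two labels.*

**Conservative versus adaptive prediction.** In the terminology of [1], a conservative learner chooses its predictor without looking at target data. Such a learner cannot compete with a chain, whatever constant factors it is allowed.

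**Example 2:** *Let $H_1=\{0\}$ and $H_2=\{0,\mathbf 1_{\{x'\}}\}$. Let $P_{tr}$ give a small mass $a>0$ to $(x',1)$ and the rest to $(x,0)$. If $P_{te}=P_{tr}$, then $\lambda_2=\mathrm{opt}_2=\Delta_2=0$, which forces $f(x')=1$. If instead $P_{te}$ is concentrated on $(x',0)$, the same $f$ has error $1$, while $\lambda_1=\mathrm{opt}_1=a$ and $\Delta_1=0$.*

---

## 1.4 Bounds for Estimating the Target Error

### 1.4.1 A Measure of Conflict Between Classes

The relevant quantity is the amount of target disagreement that training errors do not account for.

**Definition 1.1** For classes $H,H'$, let

$$\gamma(H,H')=\sup_{h\in H,\ h'\in H'}\big(\rho(h,h')-e(h)-e(h')\big).$$

Real numbers $s_1\le\dots\le s_K$ are *admissible* for a chain if $s_k\ge\gamma(H_k,H_k)$ for all $k$.

**Lemma 1.2** *For any chain, the sequences $\gamma(H_k,H_k)$ and $\Delta_k$ are admissible. If $(s_k)$ is admissible, $g\in H_j$ and $h\in H_k$, then*

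$$\rho(g,h)\le e(g)+e(h)+\max(s_j,s_k). \tag{4}$$

**Proof:** Both sequences are suprema over growing sets, so they are nondecreasing. Wherever two classifiers disagree, one of them errs. Hence $\Pr_{P_{tr}}[h\ne h']\le e(h)+e(h')$, which gives $\gamma(H_k,H_k)\le\Delta_k$. For (4), note that $g$ and $h$ both belong to $H_{\max(j,k)}$. ■

### 1.4.2 Relative Error Bounds

The next theorem describes all estimation bounds of the form "$\lambda$ plus an observable term for each class". It is exact for each pair $(P_{tr},D)$.

**Theorem 1.3** *Fix $P_{tr}$, $D$, an arbitrary nonempty family of classes $(H_k)_{k\in I}$, and real numbers $(r_k)_{k\in I}$. The following are equivalent.*

1. *There is a real function $v$ on predictors such that, for every completion of $D$ and every predictor $f$,*
$$|Er(f)-v(f)|\le\inf_{k\in I}\,(\lambda_k+r_k).$$
2. *$r_j+r_k\ge\gamma(H_j,H_k)$ for all $j,k\in I$, including $j=k$.*

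*When these hold, one may take*

$$v(f)=\inf_{k\in I}\ \inf_{h\in H_k}\big(\rho(f,h)+e(h)+r_k\big). \tag{5}$$

**Proof:** Assume statement 2, and define $v$ by (5). Fix $k$ and $h\in H_k$. For every $j$ and $g\in H_j$,

$$\rho(f,h)\le\rho(f,g)+\rho(g,h)\le\big(\rho(f,g)+e(g)+r_j\big)+e(h)+r_k .$$

Taking the infimum over $j$ and $g$ gives $v(f)\ge\rho(f,h)-e(h)-r_k$. By definition, $v(f)\le\rho(f,h)+e(h)+r_k$. Thus

$$|v(f)-\rho(f,h)|\le e(h)+r_k. \tag{6}$$

Adding (2) gives $|Er(f)-v(f)|\le Er(h)+e(h)+r_k$. Now take the infimum over $h$ and $k$.

Conversely, assume statement 1, and let $g\in H_j$ and $h\in H_k$. Apply it to $f=g$ and use (3). The completion labeled by $g$ gives $v(g)\le e(g)+r_j$. The completion labeled by $h$ gives $\rho(g,h)-v(g)\le e(h)+r_k$. Adding these and taking the supremum over $g,h$ proves statement 2. ■

**Corollary 1.4** *For a chain with an admissible sequence $(s_k)$, define $v$ by (5) with $r_k=s_k-s_1/2$. Then, for every completion and every predictor $f$,*

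$$|Er(f)-v(f)|\le\min_k\,(\lambda_k+s_k)-\tfrac12s_1 .$$

**Proof:** For $j\le k$ we have $r_j+r_k=s_k+(s_j-s_1)\ge s_k\ge\gamma(H_j,H_k)$. ■

To recover (1), take $K=1$, $s_1=\Delta_H$ and $f\in H$. Choosing $h=f$ in (5) gives $v(f)\le e(f)+\Delta_H/2$. Every $h\in H$ satisfies

$$\rho(f,h)+e(h)\ge\Pr_{P_{tr}}[f\ne h]-\Delta_H+e(h)\ge e(f)-\Delta_H,$$

so $v(f)\ge e(f)-\Delta_H/2$. The new interval for $Er(f)$, of radius $\lambda_H+\Delta_H/2$, therefore lies inside the interval given by (1).

Theorem 1.3 also enlarges the benchmark for a single class, without requiring a new divergence. For a binary function $g$, let $L(g)$ be the infimum of $\sum_i|c_i|$ over finite representations $1-2g=\sum_ic_i(1-2h_i)$ with $h_i\in H$. Members of $H$ have $L\le1$. If $H$ consists of thresholds and constants, a union of $t$ half-open intervals has $L\le2t+1$.

**Corollary 1.5** *For every class $H$ there is an observable $v$ such that, for every completion and every predictor $f$,*

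$$|Er(f)-v(f)|\le\inf_{g:\,L(g)<\infty}\Big(e(g)+Er(g)+\tfrac12L(g)^2\Delta_H\Big).$$

**Proof:** Under any distribution, $\Pr[g\ne g']=\frac12-\frac12\mathbf E[(1-2g)(1-2g')]$. Expanding both factors shows that

$$\rho(g,g')-\Pr_{P_{tr}}[g\ne g']\le L(g)L(g')\Delta_H\le\tfrac12\big(L(g)^2+L(g')^2\big)\Delta_H.$$

Since $\Pr_{P_{tr}}[g\ne g']\le e(g)+e(g')$, Theorem 1.3 applies to the singleton classes $\{g\}$ with $r_g=\frac12L(g)^2\Delta_H$. ■

---

## 1.5 Bounds for Adaptive Predictors

### 1.5.1 A Random Penalty

For $u\in(0,1]$, put

$$\alpha_u=\frac1{u(2-u)},\qquad \beta_u=\frac2{2-u}.$$

Both are at least $1$, and $\beta_u=2u\alpha_u=1+u^2\alpha_u$. The choice $u=1/2$ gives $(4/3,4/3)$, and $u=1$ gives $(1,2)$.

**Lemma 1.6** *Let $(a_k,s_k)$, $1\le k\le K$, be pairs of reals, with $a_*=\min_ka_k$ and $s_*=\min_ks_k$. Draw $\theta$ uniformly from $[u^2,2u]$, and let $J$ be the least index minimizing $a_j+\theta s_j$. Then, for every $k$,*

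$$\mathbf E\big[a_J+\max(s_J,s_k)\big]\le a_*+s_*+\alpha_u(a_k-a_*)+\beta_u(s_k-s_*).$$

**Proof:** Translating either coordinate does not change $J$, so assume $a_*=s_*=0$. Write $\alpha,\beta$ for $\alpha_u,\beta_u$, and let $F(t)=\Pr[\theta<t]$. We first claim that, for all $t>0$,

$$1+t\,(1-F(t))\le\beta,\qquad F(t)+t\,(1-F(t))\le\alpha t. \tag{7}$$

On $[u^2,2u]$ we have $F(t)=\alpha(t-u^2)$ and $1-F(t)=\alpha(2u-t)$. In both inequalities, the right side then exceeds the left by exactly $\alpha(t-u)^2$. For $t<u^2$ they read $1+t\le1+\alpha u^2$ and $t\le\alpha t$. For $t>2u$ they follow from $1\le\beta=2u\alpha\le\alpha t$. This proves (7).

Consider $G(t)=\min_j(a_j+ts_j)$ for $t\ge0$. It is concave and piecewise linear, vanishes at $0$, and is eventually constant. Hence

$$G(t)=\sum_{i=1}^pw_i\min(t,t_i)$$

for some $p\ge0$, weights $w_i>0$ and breakpoints $t_1>\dots>t_p>0$. Almost surely $\theta$ is not a breakpoint. The line $a_J+ts_J$ is then the tangent to $G$ at $\theta$, so

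$$s_J=\sum_iw_i\mathbf 1[\theta<t_i],\qquad a_J=\sum_iw_it_i\mathbf 1[\theta>t_i].$$

Define $\varphi(s)=\mathbf E[a_J+\max(s_J,s)]$, a convex and $1$-Lipschitz function. For $0\le l\le p$, put

$$S_l=\sum_{i\le l}w_i,\qquad A_l=\sum_{i>l}w_it_i .$$

The set $\{i:\theta<t_i\}$ is an initial segment, so $\max(s_J,S_l)=S_l+\sum_{i>l}w_i\mathbf 1[\theta<t_i]$. By (7),

$$\begin{aligned}
\varphi(S_l)&=\sum_{i\le l}w_i\big[1+t_i(1-F(t_i))\big]+\sum_{i>l}w_i\big[F(t_i)+t_i(1-F(t_i))\big]\\
&\le\beta S_l+\alpha A_l .
\end{aligned} \tag{8}$$

It remains to pass from the points $S_l$ to $s_k$. If $s_k\ge S_p$, then $A_p=0$ and the Lipschitz property give

$$\varphi(s_k)\le\beta S_p+(s_k-S_p)\le\beta s_k+\alpha a_k.$$

Otherwise $s_k=(1-x)S_{l-1}+xS_l$ for some $l\ge1$ and $x\in[0,1]$. We have

$$a_k+t_ls_k\ge G(t_l)=A_{l-1}+t_lS_{l-1}=A_l+t_lS_l,$$

and therefore $a_k\ge(1-x)A_{l-1}+xA_l$. Convexity of $\varphi$ and (8) now give $\varphi(s_k)\le\beta s_k+\alpha a_k$. ■

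Our main prediction bound follows.

**Theorem 1.7** *Let $(s_k)$ be admissible for a chain, and let $u\in(0,1]$. Choose any $h_k\in H_k$, and put $a_k=e(h_k)$. Draw $J$ as in Lemma 1.6, and let $f=\mathbf E\,h_J$. Then, for every completion and every $k$,*

$$Er(f)\le\lambda_k+a_k+s_k+(\alpha_u-1)(a_k-a_*)+(\beta_u-1)(s_k-s_1).$$

*In particular, if each $h_k$ minimizes the training error in $H_k$ and $s_k=\Delta_k$, then*

$$Er(f)\le\min_k\big(\lambda_k+\alpha_u\,\mathrm{opt}_k+\beta_u\,\Delta_k\big). \tag{9}$$

**Proof:** For $h\in H_k$, (2) and (4) give

$$Er(h_J)\le Er(h)+e(h)+a_J+\max(s_J,s_k).$$

Take expectations, apply Lemma 1.6, and take the infimum over $h$. For (9), use $a_*\ge0$ and $\Delta_1\ge0$. ■

When $K=1$, the two extra terms in the first bound vanish, leaving the upper half of (1) with $\gamma(H,H)$ allowed in place of $\Delta_H$. If training error minimizers do not exist, (9) holds up to an arbitrarily small additive term.

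### 1.5.2 The Exact Price of Choosing the Class

Call $(\alpha,\beta)$ *attainable* if, for every finite domain, chain, $P_{tr}$ and $D$, some predictor $f$ satisfies

$$Er(f)\le\min_k\,(\lambda_k+\alpha\,\mathrm{opt}_k+\beta\,\Delta_k)$$

for all completions. The predictor may depend arbitrarily on $P_{tr}$ and $D$, and need not be a mixture of members of the classes.

**Theorem 1.8** *A pair $(\alpha,\beta)$ is attainable if and only if $\alpha\ge\alpha_u$ and $\beta\ge\beta_u$ for some $u\in(0,1]$. In particular, $(c,c)$ is attainable exactly when $c\ge4/3$. Necessity holds already for chains of two classes, and even under the covariate shift assumption.*

**Proof:** Sufficiency is (9). For necessity, fix $u\in(0,1)$ and $N\ge2$, and set $\sigma=1/(4N)$. The domain consists of points $z_0,\dots,z_N$ and the cube $\{-1,1\}^{2N}$.

The training task gives mass $u\sigma$ to each of $z_1,\dots,z_N$ and the rest to $z_0$. All its labels are $0$.

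The distribution $D$ gives mass $2(1+u^2)\sigma$ to the cube and the rest to $z_0$. Conditionally on the cube, the coordinates are independent, with means

$$\mu_i=\frac{1-u}{\sqrt{1+u^2}}\quad(i\le N),\qquad \mu_i=\frac{-u}{\sqrt{1+u^2}}\quad(i>N).$$

For $1\le i\le2N$, let $g_i(x)=\mathbf 1[x_i=1]$ on the cube. Off the cube let $g_i=0$, except that $g_i(z_i)=1$ when $i\le N$. Take $H_1=\{g_1,\dots,g_N\}$ and $H_2=\{g_1,\dots,g_{2N}\}$.

For $i\ne j$ we have $\rho(g_i,g_j)=(1+u^2)\sigma(1-\mu_i\mu_j)$. The disagreement probabilities are therefore as follows.

| Indices | Training | Target |
|---|---|---|
| $i,j\le N$ | $2u\sigma$ | $2u\sigma$ |
| $i\le N<j$ | $u\sigma$ | $(1+u)\sigma$ |
| $i,j>N$ | $0$ | $\sigma$ |

Thus $(\mathrm{opt}_1,\Delta_1)=(u\sigma,0)$ and $(\mathrm{opt}_2,\Delta_2)=(0,\sigma)$. The completion labeled by any $g_i$ satisfies covariate shift, since the two supports meet only at $z_0$, where both labels are $0$.

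Suppose $f$ meets the guarantee for these completions. By (3),

$$\rho(f,g_i)\le(1+\alpha)u\sigma\quad(i\le N),\qquad \rho(f,g_i)\le\beta\sigma\quad(i>N). \tag{10}$$

Let $\pi_i=u/N$ for $i\le N$ and $\pi_i=(1-u)/N$ for $i>N$. On the cube, put $Z=\sum_i\pi_ix_i$. Conditionally on the cube, $\mathbf EZ=0$ and $\mathbf{Var}\,Z\le\sum_i\pi_i^2\le1/N$, so $\mathbf E|Z|\le N^{-1/2}$. At each point of the cube,

$$\sum_i\pi_i|f-g_i|=f\,\frac{1-Z}2+(1-f)\,\frac{1+Z}2\ge\frac{1-|Z|}2 .$$

Integrating and comparing with (10) yields

$$(1+\alpha)u^2+\beta(1-u)\ge(1+u^2)(1-N^{-1/2}).$$

Letting $N\to\infty$, we obtain

$$\alpha u^2+\beta(1-u)\ge1\qquad\text{for all }u\in(0,1). \tag{11}$$

Letting $u\to1$ gives $\alpha\ge1$. Also $\beta>1$, since otherwise (11) would give $\alpha u\ge1$ for arbitrarily small $u$. If $\beta\ge2$, the pair dominates $(\alpha_1,\beta_1)$. If $1<\beta<2$, choose $u=2-2/\beta$. Then $\beta=\beta_u$, and (11) reads $\alpha\ge\alpha_u$.

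Finally, $\alpha_u$ decreases and $\beta_u$ increases in $u$, and both equal $4/3$ at $u=1/2$. ■

### 1.5.3 Starting from an Arbitrary Single-Class Bound

Call $(f,b)$ a *certificate* for $H$ if $Er(f)\le\lambda_H+b$ for every completion. By (2) and (3), this is equivalent to

$$\rho(f,h)\le e(h)+b\qquad\text{for all }h\in H. \tag{12}$$

The least such $b$ is the shift multiaccuracy error of [5], where the sufficiency of (12) is proved. The next theorem therefore applies to every bound of this form, with negative values of $b$ rounded up to zero.

**Theorem 1.9**

1. *Let $(f_k,b_k)$ be certificates for the classes of a chain, with $b_k\ge0$. Let $o_1\ge\dots\ge o_K$ satisfy $o_k\ge\mathrm{opt}_k$, and fix $\alpha>0$. There is a mixture $f$ of $f_1,\dots,f_K$, with weights depending only on $\alpha$ and the numbers $b_k,o_k$, such that every completion satisfies*
$$Er(f)\le\min_k\big(\lambda_k+\alpha\,o_k+(3+1/\alpha)\,b_k\big).$$
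2. *Suppose that, for all tasks, chains and such certificates, some predictor achieves $\min_k(\lambda_k+\alpha\,\mathrm{opt}_k+\beta\,b_k)$ for every completion. If $\alpha>0$, then $\beta\ge\frac12(3+1/\alpha)$. If $\alpha=0$, no finite $\beta$ is possible.*

**Proof:** *Part 1.* Let $i$ minimize $b_j+\alpha o_j$. Draw $\theta$ uniformly from $[0,2\alpha]$, and let $J$ be the largest index with $b_J\le b_i+\theta o_i$. Put $f=\mathbf Ef_J$. Since $J\ge i$, we have $\mathrm{opt}_J\le o_i$.

Fix $k$ and $h\in H_k$. If $J\ge k$, then $h\in H_J$, and (12) gives $\rho(f_J,h)\le e(h)+b_J$. If $J<k$, then every $g\in H_J$ also lies in $H_k$, and three uses of (12) give

$$\begin{aligned}
\rho(f_J,h)&\le\rho(f_J,g)+\rho(g,f_k)+\rho(f_k,h)\\
&\le e(h)+b_J+2e(g)+2b_k .
\end{aligned}$$

Taking the infimum over $g$ and then expectations,

$$\rho(f,h)\le e(h)+\mathbf E\,b_J+(2o_i+2b_k)\Pr[J<k].$$

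By the choice of $i$, we have $\mathbf E\,b_J\le b_i+\alpha o_i\le b_k+\alpha o_k$. The event $J<k$ implies $\theta o_i<b_k$. Hence $2o_i\Pr[J<k]\le b_k/\alpha$, which also holds when $o_i=0$. Altogether,

$$\rho(f,h)\le e(h)+\alpha o_k+(3+1/\alpha)b_k,$$

and (2) completes the proof of part 1.

*Part 2.* Fix $a>0$ and put $\sigma=1/(2a+2)$. The domain is a circle $C$ of length $(2a+1)\sigma$ together with three points $z_0,z_1,z_2$. The distribution $D$ is arc length on $C$ plus mass $\sigma$ at $z_2$. The training task has mass $a\sigma$ at $z_1$ and the rest at $z_0$, with all labels $0$.

Let $H_1$ consist of the indicators of $\{z_1\}\cup A$, where $A$ ranges over arcs of length $a\sigma$. Let $H_2=H_1\cup\{g\}$, where $g$ is the indicator of $C\cup\{z_2\}$. Then $\mathrm{opt}_1=a\sigma$ and $\mathrm{opt}_2=0$.

Take $f_1=0$ and $f_2=\mathbf 1_C$. We have $\rho(f_1,h)=e(h)$ on $H_1$ and $\rho(f_2,h)=e(h)+\sigma$ on $H_2$. So these are certificates with $b_1=0$ and $b_2=\sigma$.

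Let $f$ achieve the stated guarantee. Write $q$ for its average on $C$, and $q'=f(z_2)$. Averaged over a uniformly random arc, $\rho(f,h)$ equals $(a+q+q')\sigma$. By (3), the guarantee for $k=1$ forces $q+q'\le\alpha a$. The guarantee for $k=2$ then forces

$$\beta\ge\frac{\rho(f,g)}{\sigma}=(2a+1)(1-q)+1-q'\ge2a+2-(2a+1)\alpha a .$$

If $\alpha>0$, choose $a=1/(2\alpha)$ to get $\beta\ge\frac32+\frac1{2\alpha}$. If $\alpha=0$, let $a\to\infty$. ■

### 1.5.4 Bounds from Finite Samples

Let $S_{tr}$ be a labeled training sample of size $m$, and let $U_{te}$ be an independent unlabeled target sample of size $m'$, both i.i.d. Put $n=\min(m,m')$. Hats denote quantities computed from the two empirical distributions. For a chain, let $\hat s_k=\max\{0,\hat\gamma(H_k,H_k)\}$, and let $\hat v$ be the empirical version of (5) with $r_k=\hat s_k-\hat s_1/2$. We make the usual measurability assumptions.

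**Corollary 1.10** *Fix a chain, the two tasks, and $\delta\in(0,1)$.*

1. *Let $f$ be any predictor chosen independently of $U_{te}$. With probability at least $1-\delta$, for every $k$,*
$$|Er(f)-\hat v(f)|\le\lambda_k+\hat s_k-\tfrac12\hat s_1+3\sqrt{\frac{\ln(6k^2/\delta)}{2n}} .$$
2. *Suppose $H_k$ has VC-dimension $d_k<\infty$, and put $\epsilon_k=C\sqrt{(d_k+\ln(2k/\delta))/n}$ for a suitable universal constant $C$. Let $\hat h_k$ minimize $\hat e$ over $H_k$. Draw $\theta$ uniformly from $[1/4,1]$, let $J$ be the least minimizer of $\hat e(\hat h_j)+\theta(\hat s_j+\epsilon_j)$, and put $\hat f=\mathbf E_\theta\hat h_J$. With probability at least $1-\delta$, for every $k$, we have $\hat s_k\le\Delta_k+3\epsilon_k$ and*
$$Er(\hat f)\le\lambda_k+\tfrac43(\mathrm{opt}_k+\Delta_k)+8\epsilon_k .$$

**Proof:** *Part 1.* Let $\eta_k=\sqrt{\ln(6k^2/\delta)/(2n)}$. Before sampling, fix $g_k\in H_k$ with $e(g_k)+Er(g_k)\le\lambda_k+\eta_k$. By Hoeffding's inequality, outside an event of probability at most $\sum_k3\delta/(6k^2)<\delta$, all $k$ satisfy

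$$\hat e(g_k)\le e(g_k)+\eta_k,\qquad|\hat\rho(f,g_k)-\rho(f,g_k)|\le\eta_k.$$

Inequality (6) for the empirical distributions gives $|\hat v(f)-\hat\rho(f,g_k)|\le\hat e(g_k)+\hat s_k-\hat s_1/2$. Combine these with (2).

*Part 2.* We use the standard uniform convergence bound [13]. For a family of sets of VC-dimension $d$ and a sample of size at least $n$, with probability at least $1-\delta'$ all empirical frequencies are within $C_0\sqrt{(d+\ln(2/\delta'))/n}$ of their probabilities, where $C_0$ is universal.

The error sets of $H_k$ have VC-dimension $d_k$. By Sauer's lemma, its disagreement sets have VC-dimension at most $10d_k$. Apply the bound to both families with $\delta'=\delta/(4k^2)$. With probability at least $1-\delta$, for all $k$ and $h,h'\in H_k$,

$$|\hat e(h)-e(h)|\le\epsilon_k,\qquad|\hat\rho(h,h')-\rho(h,h')|\le\epsilon_k.$$

On this event, Lemma 1.2 gives $\hat s_k\le\Delta_k+3\epsilon_k$. Put $a_k=\hat e(\hat h_k)$ and $s_k=\hat s_k+\epsilon_k$. These numbers are nonnegative, $s_k$ is nondecreasing, and $a_k\le\mathrm{opt}_k+\epsilon_k$. For $h\in H_k$ and any $j$, the empirical form of (4) gives

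$$\rho(\hat h_j,h)\le\hat\rho(\hat h_j,h)+\epsilon_{\max(j,k)}\le\hat e(h)+a_j+\max(s_j,s_k).$$

Lemma 1.6 with $u=1/2$ now yields

$$\rho(\hat f,h)\le\hat e(h)+\tfrac43(a_k+s_k)\le e(h)+\tfrac43(\mathrm{opt}_k+\Delta_k)+\tfrac{23}3\epsilon_k .$$

Apply (2) and take the infimum over $h$. ■

Part 2 extends to infinite chains. Only finitely many classes have $\epsilon_k\le1$, and the bound is trivial for the others.

### 1.5.5 Features and Limits of These Bounds

- The unobservable term $\lambda_k$ always has coefficient one. The learner competes with the best class without identifying it or estimating any $\lambda_k$.
- The rule of Corollary 1.10 can be implemented with empirical risk minimization alone. Its analysis uses only pairs $(\hat h_j,h)$, so the supremum defining $\hat s_k$ may be restricted to $j\le k$ and $h\in H_k$. For fixed $j$ this is a weighted risk minimization over $H_k$, with the target points labeled by $1-\hat h_j$.
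- Theorems 1.3 and 1.8 are exact, while Theorem 1.9 leaves a factor of two open. The lower bounds for prediction concern coefficients valid for all chains, and particular chains may allow smaller ones.
- For one class and one given predictor, (12) shows that the upper bound of [5] is already exact. Our gain over it in prediction is that a single predictor serves all classes of a chain.

### 1.5.6 Related Approaches

**Estimating the target error.** The quantity $\inf_{h\in H}(\rho(f,h)+e(h))$ inside (5) is the source-guided uncertainty of Dhouib and Maghsudi [6], who use it in one-sided bounds for a given class. Formula (5) also follows the pattern of McShane's extension of Lipschitz functions [11]. Chuang, Torralba and Jegelka [7] give a two-sided estimate whose accuracy is the *largest* target error in a set of check models. The accuracy in Theorem 1.3 depends instead on the best hypothesis in the best class.

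**Choosing a model.** Minimizing training error plus a multiple of a divergence is a standard objective. Zellinger et al. [8] choose the multiplier by a balancing principle, in the tradition of Lepski's method [10], under regularity assumptions on the terms of a given bound. The comparison through the larger class in (4) and in Theorem 1.9 belongs to the same tradition. Randomizing a threshold to improve a competitive ratio is familiar from rent-or-buy problems [12]. Hanneke, Kpotufe and Mahdaviyeh [9] study nested classes in a different setting, with labeled target data and transfer exponents. To our knowledge, the condition of Theorem 1.3 and the trade-offs of Theorems 1.7–1.9 are new.
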